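# The Spike Cost of Globally Optimal Training: A Nearly Tight Trade-off for Spiking Neural Networks on Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking Neural Networks (SNNs) are attractive because they can compute with few spikes. Weight-decay training of parallel leaky integrate-and-fire (LIF) networks was recently reduced to a convex program, from whose solution a globally optimal network can be reconstructed. We show that on noisy labels no such reconstruction is sparse, and we determine the trade-off up to logarithmic factors. We consider fixed depth and horizon, subnetworks of width $m\le d$ with trainable leaks and initial potentials, and $n$ input sequences that end in a random vector of $\{\pm1\}^d$, where $md\log^2 n\le n\le \mathrm{poly}(d)$. With high probability, any binary labeling can then be interpolated with $O(1)$ spikes per input. Under constant label noise, however, every network that fits the labels and comes within a factor $\alpha$ of the optimal objective fires $\widetilde\Omega(n/(\alpha^2d))$ spikes per input, however many subnetworks it has. A new reconstruction matches this bound for $\alpha\ge C\log n$ when the optimal objective is below a small constant. Exact optimality costs more. For Gaussian labels, squared loss and a suitable range of regularization strengths, every global optimum fires $\widetilde\Omega(mn)$ spikes per input, which matches the Carathéodory upper bound.

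## 1 Introduction

The case for Spiking Neural Networks (SNNs) rests largely on energy. An event-driven device does work when a neuron fires, so the number of spikes per input is a basic measure of the cost of inference. The usual case against SNNs is that the spike function makes them hard to train.

*Globally Optimal Training of Spiking Neural Networks via Parameter Reconstruction* (Anonymous; see also Udupi et al., 2026) addresses the second point. It reduces weight-decay training of parallel Leaky Integrate-and-Fire (LIF) networks to a Lasso over a finite *spike dictionary*, and turns a solution into a network with at most $n+1$ subnetworks. The work presents this as a step toward energy-efficient models that scale with data.

That guarantee says nothing about spikes. The reconstruction gives each active dictionary column its own subnetwork and spreads its coefficient over $m$ last-layer neurons. One input may therefore trigger on the order of $mn$ spikes. There appears to be much room for improvement, since the optimum need not be unique, an approximate optimum would serve as well, and the same data can often be interpolated with one spike per layer.

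We determine how far the reconstruction can be improved when the labels are noisy and the training set is larger than a single subnetwork. Weight decay favors columns that correlate strongly with the labels, and a column can correlate strongly with noise only if it fires often. A network with small norm must also use many such columns, or it would have too short a description to fit the noise.

Our contributions are the following. The matching bounds assume fixed depth and horizon, width $m\le d$, well-spread inputs, and $md\log^2n\le n\le\mathrm{poly}(d)$.

- **Lower bound.** For any family of subnetworks, a network with readout norm $\mathcal R$ and $\kappa$ spikes per input can fit noisy labels only if $\mathcal R\sqrt\kappa\gtrsim n/V$. Here $V$ is the description length of one subnetwork. The number of subnetworks does not enter (Theorem 3.1).
- **Reconstruction.** We construct interpolating LIF-SNNs that meet this bound up to logarithmic factors at every spike budget $\kappa\ge L-1$, where $L$ is the depth (Theorems 3.3 and 3.4). Consequently, fitting noisy labels within a factor $\alpha\ge C\log n$ of a small optimal objective takes $1+n/(\alpha^2d)$ spikes per input up to logarithmic factors, independently of the width (Corollary 3.5).
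- **Exact optima.** For Gaussian labels and a range of regularization strengths, *every* global optimum fires $mn$ spikes per input or more, up to logarithmic factors. On the same data, a polylogarithmic approximation saves a factor of nearly $md$ (Theorem 3.6).

## 2 Related Works

### 2.1 Sparse Activity in Neural Networks

Uchizawa et al. (2006) introduced the number of active gates as an energy measure for threshold circuits, and Uchizawa & Takimoto (2008) proved size lower bounds for circuits of small energy. These bounds do not restrict networks of unlimited size, which is the setting of convex training. Koyuncu (2023) studies memorization with few active weights per input, without a norm constraint. Wang (2026) reports a floor on the firing rate of recurrent SNNs that rises with the memory load.

The closest capacity bounds are those of Awasthi et al. (2024) and Li et al. (2026). They treat one-hidden-layer ReLU networks of a given width, with a bound on the largest weights and on the number of active units at every input. Theorem 3.1 instead uses the summed norm produced by weight decay and needs sparsity only on average. It does not depend on the number of subnetworks, and it covers deep networks with discontinuous dynamics. We know of no earlier lower bound on the spike count of optimal or nearly optimal solutions of the convex program.

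### 2.2 Convex Reconstruction and Memorization

The convex formulation for threshold networks is due to Ergen et al. (2023). Udupi et al. (2026) give the LIF version together with guarantees for sampled dictionaries. Baum (1988) memorizes $n$ points with about $n/d$ threshold units. Bubeck et al. (2020) achieve nearly optimal size and total weight simultaneously for ReLU networks, with no constraint on activity.

Our proofs draw on several known ideas. The lower bound is a variant of Maurey's empirical method (Pisier, 1981) in which the spike count controls the variance. The construction uses boosting (Freund & Schapire, 1999) and the null-space argument of compressed sensing (Candès, 2008). It also uses the gated linear features and entrywise powers of the Gram matrix found in Bubeck et al. (2020). Gating a neuron by a subcube appears in the examples of Awasthi et al. (2024). The analysis of exact optima uses the geometry behind the degrees of freedom of the Lasso (Tibshirani & Taylor, 2012).

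## 3 The Spike Cost of Globally Optimal Training

### 3.1 Notation and Preliminaries

We use the model of Anonymous. The inputs are $X^1,\dots,X^T\in\mathbb R^{n\times d}$. A subnetwork has $L-1\ge1$ hidden layers of width $m$, which evolve as

$$U_l^t=S_{l-1}^tP_{l,\mathrm{in}}+U_l^{t-1}B_l-S_l^{t-1}R_l,\qquad S_l^t=\mathbb I\{U_l^t\ge0\},$$

with $S_0^t=X^t$ and $S_l^0=0$. The leak $B_l$ is diagonal with entries in $[0,1]$, and the reset $R_l$ is diagonal and nonnegative. As in Appendix E.2 of that work, the hidden parameters, or *witness*, are $(P_{l,\mathrm{in}},B_l,R_l,U_l^0)_l$. Each neuron has one initial potential, shared by all samples.

A network $\Theta$ has any finite number of subnetworks. Let $S_k\in\{0,1\}^{n\times m}$ be the last-layer spikes of subnetwork $k$ at time $T$, and let $u_k\in\mathbb R^m$ be its readout. The prediction, readout norm and output spike count are

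$$f=\sum_kS_ku_k,\qquad \mathcal R(\Theta)=\sum_k\|u_k\|_2,\qquad \kappa_{\rm out}(\Theta)=\frac1n\sum_k\|S_k\|_F^2 .$$

The *total spike count* $\kappa(\Theta)\ge\kappa_{\rm out}(\Theta)$ includes all hidden layers and timesteps, again averaged over the training inputs. Our lower bounds hold for $\kappa_{\rm out}$ and our upper bounds hold for $\kappa$.

With squared loss, the reduced weight-decay objective is

$$\mathcal J(\Theta)=\frac1n\|f-y\|_2^2+\beta_{\rm reg}\mathcal R(\Theta).$$

The spike dictionary $D\in\{0,1\}^{n\times P}$ lists all columns that a last-layer neuron can produce at time $T$. The optimal value is

$$p^*=\min_\Theta\mathcal J(\Theta)=\min_{w}\ \frac1n\|Dw-y\|_2^2+\frac{\beta_{\rm reg}}{\sqrt m}\|w\|_1. \tag{1}$$

One inequality follows from $\|u_k\|_1\le\sqrt m\|u_k\|_2$, and the other from copying a last-layer neuron $m$ times. By Carathéodory's argument, any network can be pruned to $n$ subnetworks without changing $f$ or increasing $\mathcal R$ or $\kappa$. Allowing more than $n$ subnetworks therefore changes none of the optimal values below.

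**Labels.** Labels $y\in\{\pm1\}^n$ are *$\eta$-noisy* if, given the inputs, they are independent and $\eta\le\Pr(y_i=1)\le1-\eta$. An example is any Boolean target with each label flipped independently with probability $\eta\in(0,1/2]$. A network *fits* if $y_if_i\ge1/2$ for all but at most $\eta n/4$ samples. Mean squared error at most $\eta/16$ implies this.

**Inputs.** Let $x_i$ be the last frame of sample $i$, that is, row $i$ of $X^T$. For positive integers $h$ and $r$, the inputs are *$(h,r)$-spread* if $x_i\in\{\pm1\}^d$ and

- (S1) $\frac d2\|z\|_2^2\le\|\sum_iz_ix_i\|_2^2\le\frac{3d}2\|z\|_2^2$ whenever $z$ has at most $5h$ nonzero entries;
- (S2) $|x_i\cdot x_j/d|^{r+1}\le1/(2n)$ for all $i\ne j$.

The earlier frames are arbitrary.

**Assumption A.** The numbers $L$, $T$, $\eta$ and $a>1$ are fixed, $n$ is sufficiently large, $m\le d$, and $md\log^2n\le n\le d^a$. The inputs are $(h,r)$-spread with $h=\lfloor c_0d/\log n\rfloor$ and $r=\lceil3a\rceil$, where $c_0\in(0,1]$ is an absolute constant.

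Independent uniform last frames are spread in this sense with probability $1-o(1)$ (Appendix B.1). Under Assumption A, the positive constants $c$ and $C$ depend only on $L,T,\eta,a$. Finally, set

$$M=\sqrt m\ \text{ if } L=2,\qquad M=m\ \text{ if } L\ge3 .$$

### 3.2 A Lower Bound for Arbitrary Spike Dictionaries

The first result uses no assumption on the inputs or the neuron model.

**Theorem 3.1** (Spike–norm inequality). *Let $\mathcal S$ be a set of at most $Q$ matrices in $\{0,1\}^{n\times m}$, chosen independently of the labels. Let $V=\log(3^mQ)$, and suppose that $n\ge16V/\eta$. For $\eta$-noisy labels, with probability at least $1-e^{-\eta n/16}$, every network with all $S_k\in\mathcal S$ that fits satisfies*

$$\mathcal R\sqrt{\kappa_{\rm out}}\ \ge\ \frac{\eta^{3/2}\,n}{1000\,V}\qquad\text{and}\qquad \mathcal R\ \ge\ \frac{\eta}{100}\sqrt{\frac n{mV}} .$$

The proof is in Appendix A.1. The second inequality is the usual norm-based capacity bound. The first is stronger once $\kappa_{\rm out}\ll mn/V$. It comes from rounding the readout to multiples of $\tau$, which adds variance $O(\tau^2)$ *per spike* and leaves about $\mathcal R/\tau$ subnetworks.

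Taking $\mathcal S$ to be all realizable spike matrices covers every training method, including those whose witnesses depend on the labels. The next lemma bounds the size of this set.

**Lemma 3.2** (Size of the LIF dictionary). *Let $\Lambda=\log(8e(T+1)2^Tn)$ and $W=m(d+3)+(L-2)m(m+3)$. An LIF subnetwork realizes at most $e^{W\Lambda}$ spike matrices on any $n$ inputs. If $L=2$, then also $P\le e^{(d+3)\Lambda}$.*

The proof is in Appendix A.2. Under Assumption A it gives

$$\log(2Pn)\le C\,\frac{M^2}{m}\,d\log n. \tag{2}$$

### 3.3 Parameter Reconstruction under a Spike Budget

**Theorem 3.3** (Sparse reconstruction). *There are absolute constants $C_1,C_2$ with the following property. Let the inputs be $(h,r)$-spread, let $n\ge8mh$, and put $Z=C_1Lr^2\log^2n$. Suppose that either $y\in[-1,1]^n$ and $\kappa\ge4Z$, or $y\in\{\pm1\}^n$ and $\kappa\ge L-1$. Then there is an LIF-SNN with $f=y$ in which no training input triggers more than $\min\{\kappa,Zn/h\}$ spikes, and*

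$$\mathcal R\le\frac{C_2\,r}{M}\left(\frac{n\sqrt Z}{h\sqrt\kappa}+\sqrt{\frac nh}\right).$$

*The value $\kappa=\infty$ is allowed.*

The proof is in Appendix B. The construction has three stages.

1. **Partition.** Divide the cube into subcubes that hold at most $s$ inputs each.
2. **Fit locally.** Within each subcube, interpolate the labels with about $s/h$ halfspaces of total weight about $\sqrt{s/h}$.
3. **Gate and pack.** Restrict each halfspace to its subcube, realize it by one LIF neuron, and pack the neurons into subnetworks.

An input activates only the neurons of its own subcube, so $\kappa\approx s/h$. The total weight is about $(n/s)\sqrt{s/h}=n/(h\sqrt\kappa)$, and packing supplies the factor $1/M$.

### 3.4 The Trade-off for LIF-SNNs

Let $\mathcal R^*(\kappa)$ be the least readout norm among networks with $f=y$ and total spike count at most $\kappa$.

**Theorem 3.4** (Spike–norm trade-off). *Under Assumption A with $\eta$-noisy labels, the following holds with probability at least $1-e^{-\eta n/16}$. For all $\kappa\in[L-1,\infty]$,*

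$$\frac cM\left(\frac{n}{d\sqrt\kappa\,\log n}+\sqrt{\frac n{d\log n}}\right)\ \le\ \mathcal R^*(\kappa)\ \le\ \frac CM\left(\frac{n\log^2n}{d\sqrt\kappa}+\sqrt{\frac{n\log n}d}\right).$$

*The lower bound holds for every network that fits and has $\kappa_{\rm out}\le\kappa$.*

Up to logarithmic factors, the least norm falls as $\kappa^{-1/2}$ until $\kappa\approx n/d$ and is constant afterwards. The factor $M$ cancels when we compare with the unconstrained optimum.

**Corollary 3.5** (Spike cost of approximate optimality). *On the event of Theorem 3.4, the following hold for every $\beta_{\rm reg}>0$.*

1. *For $\alpha\ge1$, every network that fits and has $\mathcal J\le\alpha p^*$ satisfies*
$$\kappa_{\rm out}\ge\frac{c\,n}{\alpha^2d\log^3n}.$$
2. *If $p^*\le\eta/16$ and $\alpha\ge C\log n$, some interpolating network has $\mathcal J\le\alpha p^*$ and*
$$\kappa\le L-1+\frac{C\,n\log^5n}{\alpha^2d}.$$

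*The condition $p^*\le\eta/16$ holds whenever $\beta_{\rm reg}\le cM\sqrt{d/(n\log n)}$.*

Both proofs are in Appendix C.

### 3.5 Exact Global Optima

Corollary 3.5 leaves open whether an exact optimum can have about $n/d$ spikes per input. Binary dictionaries satisfy many linear relations, so the optimum need not be unique and all optima have to be considered.

**Theorem 3.6** (Every global optimum is dense). *Under Assumption A, let $y\sim\mathcal N(0,I_n)$ be independent of the inputs. Let $\delta\in(0,1)$ and*

$$\beta_{\rm reg}=\frac{\delta M}{\log n}\sqrt{\frac dn}.$$

*The optimal prediction has expected training mean squared error at most $C\delta$. With probability at least $1-C\delta-C/n$, the following hold.*

1. *Every global minimizer of $\mathcal J$ has at least $n/2$ subnetworks with nonzero readout. Each last-layer neuron of each such subnetwork fires at time $T$ on at least a fraction $c\delta^2/\log^3n$ of the training inputs. In particular,*
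$$\kappa_{\rm out}\ge\frac{c\,\delta^2\,mn}{\log^3n}.$$
2. *Some interpolating network has $\mathcal J\le C(\log n)^{3/2}p^*$ and $\kappa\le Cn\log^3n/d$.*

The proof is in Appendix D. For $\delta=1/\log n$, the expected training error tends to zero and every global optimum fires at least $c\,mn/\log^5n$ spikes per input with probability $1-o(1)$. An optimum with $n$ subnetworks fires at most $(L-1)Tmn$. In this regime, no choice among the optimal solutions can improve the Carathéodory spike bound by more than a polylogarithmic factor.

## 4 Analysis

Table 1 collects the results.

*Table 1: Fewest spikes per input under Assumption A, up to logarithmic factors. The second row assumes $p^*\le\eta/16$. The last two rows use Theorem 3.6 with $\delta=1/\log n$.*

| Requirement | Labels | Spikes per input |
|---|---|---|
| Interpolation | any binary | $1$ |
| Fit, within a factor $\alpha\ge C\log n$ of $p^*$ | noisy binary | $1+n/(\alpha^2d)$ |
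| Within a factor $C(\log n)^{3/2}$ of $p^*$ | Gaussian | at most $n/d$ |
| Exact global optimum | Gaussian | $mn$ |

**Size of the training set.** At a fixed polylogarithmic approximation ratio, the spike count of a network that fits noisy labels grows almost linearly in $n$. The labels themselves do not force this, since they can be interpolated with $L-1$ spikes. The growth comes from the weight-decay objective. Taking $\eta=1/2$ shows that Theorem 3.4 holds for all but an exponentially small fraction of the $2^n$ labelings.

**Depth and width.** Passing from one hidden layer to two lowers the least norm by a factor of about $\sqrt m$. A further constant number of layers changes it only by logarithmic factors. Neither depth nor width changes the spike cost of approximate optimality.

**Timestep.** The upper bound does not depend on $T$. The lower bound depends on it only through $\Lambda=O(T+\log n)$, so it loses only logarithmic factors for polylogarithmic $T$.

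## 5 Conclusion

When the labels are noisy and the training set is larger than one subnetwork, small weight-decay norm and sparse firing are in conflict. For well-spread inputs we have determined the trade-off up to logarithmic factors and given a reconstruction that attains it. For Gaussian labels, exact optimality can be more expensive still, by a factor of nearly $md$. A method that aims at low inference energy on such data has to give up global optimality for this objective.

**Limitations.** The two sides of Theorem 3.4 differ by a factor $O(\log^3n)$, and tightness is proved only for $m\le d$. The construction uses small leaks and trainable initial potentials, whereas the lower bounds in Theorem 3.1 and Lemma 3.2 also cover fixed ones. Theorem 3.6 concerns pure-noise labels and weakens as $\delta\to0$. Structured noise-free tasks may have sparse optima, and we make no claim about the benchmarks of Anonymous. We treat scalar outputs read at the final timestep and do not count input spikes.

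## References

Anonymous. Globally optimal training of spiking neural networks via parameter reconstruction. Manuscript under review.

P. Awasthi, N. Dikkala, P. Kamath, and R. Meka. Learning neural networks with sparse activations. *COLT*, 2024.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 1988.

S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

E. J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346, 2008.

T. Ergen, H. I. Gulluk, J. Lacotte, and M. Pilanci. Globally optimal training of neural networks with threshold activation functions. arXiv:2303.03382, 2023.

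Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

E. Koyuncu. Memorization capacity of neural networks with conditional computation. arXiv:2303.11247, 2023.

X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 40, 2012.

K. Uchizawa, R. Douglas, and W. Maass. On the computational power of threshold circuits with sparse activity. *Neural Computation*, 18, 2006.

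K. Uchizawa and E. Takimoto. Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. *Theoretical Computer Science*, 407, 2008.

H. Udupi, C. Ang, S. Kim, X. Yang, and C. Zhai. Convex optimization of spiking neural networks with global and approximation guarantees. arXiv:2605.08022, 2026.

Z. Wang. The sparsity ceiling: Where spiking networks can and cannot trade activity for energy. arXiv:2607.26648, 2026.

# Appendix

## A Lower Bound Theory

### A.1 Proof of Theorem 3.1

Let

$$\mathcal V=\{Sz:S\in\mathcal S,\ z\in\{0,\pm1\}^m\},\qquad N_0=\Big\lfloor\frac{\eta n}{16V}\Big\rfloor\ge\frac{\eta n}{32V}.$$

Then $0\in\mathcal V$ and $|\mathcal V|\le e^V$, so there are at most $e^{\eta n/16}$ sums of $N_0$ elements of $\mathcal V$.

For a fixed $g\in\mathbb R^n$, the errors $\{y_ig_i\le0\}$ are independent, and each has probability at least $\eta$. By the Chernoff bound, at most $\eta n/2$ of them occur with probability at most $e^{-\eta n/8}$. Hence, with probability at least $1-e^{-\eta n/16}$,

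$$\text{every sum of at most $N_0$ elements of $\mathcal V$ makes more than $\eta n/2$ errors.} \tag{3}$$

Assume (3) and consider a network that fits. Discard subnetworks with $u_k=0$, and put $\tau=3\mathcal R/N_0>0$.

We round each readout in two stages, independently over $k$. Each rounding is to one of the two nearest integers and is unbiased. First round $\|u_k\|_2/\tau$ to an integer $N_k$. Then round the coordinates of $N_ke_k$ independently, where $e_k=u_k/\|u_k\|_2$, to obtain $z_k\in\mathbb Z^m$. Set $\widetilde f=\tau\sum_kS_kz_k$, so that $\mathbb E\widetilde f=f$.

Since $\|z_k\|_\infty\le N_k$, the vector $z_k$ is a sum of $N_k$ vectors in $\{0,\pm1\}^m$. Thus $\widetilde f/\tau$ is a sum of $\sum_kN_k$ elements of $\mathcal V$, and $\mathbb E\sum_kN_k=N_0/3$.

Let $\varsigma$ be a row of $S_k$ with $|\varsigma|$ ones. Then $(\varsigma\cdot e_k)^2\le|\varsigma|$. Both $\operatorname{Var}N_k$ and $\Pr(N_k>0)$ are at most $\min\{1,\|u_k\|_2/\tau\}$. Conditioning on $N_k$ gives

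$$\operatorname{Var}(\varsigma\cdot z_k)\le(\varsigma\cdot e_k)^2\operatorname{Var}N_k+\frac{|\varsigma|}4\Pr(N_k>0)\le2|\varsigma|\min\Big\{1,\frac{\|u_k\|_2}\tau\Big\}.$$

Summing over rows and subnetworks, and using $|\varsigma|\le m$ for the second term, we obtain

$$\mathbb E\,\frac1n\|\widetilde f-f\|_2^2\le2\min\{\tau^2\kappa_{\rm out},\ \tau m\mathcal R\}.$$

Apply Markov's inequality twice, each time with failure probability at most $1/3$. Some outcome has $\sum_kN_k\le N_0$ and

$$\frac1n\|\widetilde f-f\|_2^2\le\min\Big\{\frac{54\,\mathcal R^2\kappa_{\rm out}}{N_0^2},\ \frac{18\,m\mathcal R^2}{N_0}\Big\}.$$

Suppose that the right side is at most $\eta/16$. Then $|\widetilde f_i-f_i|\ge1/2$ for at most $\eta n/4$ samples. Since the network fits, $\widetilde f$ makes at most $\eta n/2$ errors, contradicting (3). Therefore

$$\mathcal R^2\kappa_{\rm out}>\frac{\eta N_0^2}{864},\qquad \mathcal R^2>\frac{\eta N_0}{288\,m}.$$

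Substituting $N_0\ge\eta n/(32V)$ gives both claims. □

### A.2 Proof of Lemma 3.2

We use Warren's bound in the form of Goldberg & Jerrum (1995, Corollary 2.1). For $N\ge p$, any $N$ polynomials of degree at most $\Delta$ in $p$ real variables realize at most $(8e\Delta N/p)^p$ sign vectors in $\{-,0,+\}^N$. For $N<p$ there are at most $3^p$.

Fix the input sequences of one neuron with fan-in $p'$. Its weights, leak, reset and initial potential are $p'+3$ variables. For each sample, time $t\le T$ and hypothetical spike history before $t$, the membrane potential is a polynomial of degree at most $T+1$ in these variables. There are fewer than $n2^T$ such polynomials. Their signs determine all spike trains of the neuron, by induction on $t$.

The neuron therefore has at most $e^{(p'+3)\Lambda}$ behaviors on the training set. Multiplying over the neurons, layer by layer, gives $e^{W\Lambda}$. For $L=2$, a dictionary column is produced by a single neuron with fan-in $d$. □

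## B Sparse Reconstruction

From Lemma B.1 on, the inputs are $(h,r)$-spread. We write $x[j]$ for coordinate $j$ of $x$. A *halfspace* is a set $\{x\in\{\pm1\}^d:v\cdot x>\theta\}$. Since the cube is finite, we may assume that no point of it lies on the boundary.

### B.1 Geometry of spread inputs

**Random inputs.** Theorem 5.2 of Baraniuk et al. (2008) gives absolute constants $c_1,c_2>0$ with the following property. For independent uniform $x_i$, the inequalities in (S1) hold for all $z$ with at most $k$ nonzero entries with probability at least $1-2e^{-c_2d}$, provided that $k\le c_1d/\log(n/k)$. This gives (S1) for $h=\lfloor c_0d/\log n\rfloor$.

By Hoeffding's inequality, $|x_i\cdot x_j|\le\sqrt{6d\log n}$ for all $i\ne j$ with probability at least $1-1/n$. For $n\le d^a$ and large $d$, this is at most $d^{2/3}$. Then (S2) holds with $r=\lceil3a\rceil$.

**Lemma B.1** (Caps). *For each nonempty $I\subseteq[n]$ with $|I|\le h$, there is a halfspace with $\theta>0$ that contains $x_i$ exactly when $i\in I$. We call it the cap of $I$.*

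*Proof.* It suffices to show that the convex hulls of $\{x_i\}_{i\in I}$ and $\{0\}\cup\{x_j\}_{j\notin I}$ are disjoint. Otherwise

$$\sum_{i\in I}\mu_ix_i=\sum_{j\notin I}\nu_jx_j,\qquad \mu,\nu\ge0,\quad \|\mu\|_1=1,\quad\|\nu\|_1\le1 .$$

Sort $\nu$ in decreasing order and cut it into blocks $J_1,J_2,\dots$ of size $4h$. For $l\ge2$ we have $\|\nu_{J_l}\|_2\le\|\nu_{J_{l-1}}\|_1/(2\sqrt h)$. Also $\|\mu\|_2\ge1/\sqrt h$. By (S1),

$$\sqrt{\frac d{2h}}\le\Big\|\sum_{i\in I}\mu_ix_i-\sum_{j\in J_1}\nu_jx_j\Big\|_2\le\sqrt{\frac{3d}2}\sum_{l\ge2}\|\nu_{J_l}\|_2\le\sqrt{\frac{3d}{8h}},$$

which is false. □

**Lemma B.2** (Subcubes). *For each integer $s$ with $4\le s<n$, the cube can be partitioned into $b$ proper subcubes, each containing at most $s$ inputs, with $n/s\le b\le5n/s$.*

*Proof.* By (S1), the mean of any five inputs has squared norm at most $3d/10$. By convexity, the same holds for the mean of any larger set. Such a set therefore has a coordinate whose mean is less than $3/5$ in absolute value. Each value of this coordinate is taken by more than a fifth of the set.

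Starting from the whole cube, split along such a coordinate whenever a subcube contains more than $s$ inputs. Every final subcube contains more than $s/5$ and at most $s$ inputs. □

### B.2 A halfspace with large correlation

Fix $s\ge h$ and a nonempty $I\subseteq[n]$ with $|I|\le s$. Put $A=36r\sqrt{s/h}$. For $\lambda\in\mathbb R^I$, write $\lambda(H)=\sum_{i\in I:\,x_i\in H}\lambda_i$.

**Lemma B.3.** *For every $\lambda\in\mathbb R^I$, some halfspace $H$ has $|\lambda(H)|\ge\|\lambda\|_1/A$.*

*Proof.* Let $\Gamma=\max_H|\lambda(H)|$.

*Removing large entries.* Let $J$ index the $h$ entries of largest magnitude, or all entries if $|I|\le h$. The caps of the positive and negative parts of $J$ give $\|\lambda_J\|_1\le2\Gamma$. Let $\lambda'$ be $\lambda$ with these entries set to zero. Then

$$\|\lambda'\|_\infty\le\frac{2\Gamma}h,\qquad|\lambda'(H)|\le3\Gamma\ \text{ for all }H. \tag{4}$$

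If $\lambda'=0$, we are done.

*Choosing a direction.* Draw $j_1,\dots,j_r$ independently and uniformly from $[d]$. Set

$$\chi(x)=\prod_{l=1}^rx[j_l],\qquad g=\sum_i\lambda_i'\chi(x_i)x_i .$$

By (S2),

$$\mathbb E\|g\|_2^2=d\sum_{i,i'}\lambda'_i\lambda'_{i'}\Big(\frac{x_i\cdot x_{i'}}d\Big)^{r+1}\ge d\Big(\|\lambda'\|_2^2-\frac{\|\lambda'\|_1^2}{2n}\Big)\ge\frac d2\|\lambda'\|_2^2 .$$

Fix indices for which $\|g\|_2^2\ge\frac d2\|\lambda'\|_2^2$. Put $v=g/\|g\|_2$ and $t_i=v\cdot x_i$, so that $\|g\|_2=\sum_i\lambda'_i\chi(x_i)t_i$.

*Clipping.* Let $\tau=\sqrt{2d/h}$. For any set $O$ of at most $h$ indices, (S1) gives

$$\|t_O\|_2^2=v\cdot\sum_{i\in O}t_ix_i\le\sqrt{3d/2}\,\|t_O\|_2,$$

so $\|t_O\|_2^2<h\tau^2$. Hence fewer than $h$ indices have $|t_i|>\tau$, and their $|t_i|$ sum to at most $h\tau$. By (4), clipping every $t_i$ to $[-\tau,\tau]$ changes $\sum_i\lambda'_i\chi(x_i)t_i$ by at most $2\Gamma\tau$.

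The clipped value of $t_i$ is $\frac12\int_{-\tau}^\tau\operatorname{sgn}(t_i-\theta)\,d\theta$, where $\operatorname{sgn}0=1$. Therefore

$$\|g\|_2\le2\Gamma\tau+\tau\max_\theta\Big|\sum_i\lambda'_i\chi(x_i)\operatorname{sgn}(v\cdot x_i-\theta)\Big|. \tag{5}$$

*Returning to halfspaces.* Let $\ell(x)$ count the $l$ with $x[j_l]=-1$. This is an affine function on the cube, and $\chi=(-1)^\ell$. For $j=0,\dots,r$, define

$$H_j=\{\ell>j\}\cup\{\ell=j,\ v\cdot x\ge\theta\}.$$

This is the halfspace $G(\ell(x)-j)+v\cdot x\ge\theta$ for large $G$. Since $\sum_{j<\ell}(-1)^j=(1-\chi)/2$, we have

$$\chi(x)\operatorname{sgn}(v\cdot x-\theta)=2\sum_{j=0}^r(-1)^j\,\mathbb I\{x\in H_j\}-1 .$$

The whole cube is also a halfspace. By (4), the maximum in (5) is at most $3(2r+3)\Gamma$.

Thus $\|g\|_2\le(6r+11)\tau\Gamma$, and so $\|\lambda'\|_2\le(12r+22)\Gamma/\sqrt h$. Finally,

$$\|\lambda\|_1\le2\Gamma+\sqrt s\,\|\lambda'\|_2\le A\Gamma.\qquad\square$$

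### B.3 Fitting one subcube

**Lemma B.4.** *Let $N=\lceil32A^2\log(2s)\rceil$. For every $z\in[-1,1]^I$, there are halfspaces $H_1,\dots,H_N$ and signs $\epsilon_1,\dots,\epsilon_N$ such that*

$$\Big|z_i-\frac AN\sum_{j=1}^N\epsilon_j\,\mathbb I\{x_i\in H_j\}\Big|\le\frac12\qquad\text{for all }i\in I .$$

*Proof.* Let $\zeta=1/(8A^2)$. We maintain a vector $e\in\mathbb R^I$, initially zero, and the potential $\Psi=\sum_i\cosh(\zeta e_i)$.

At each step, apply Lemma B.3 to $\lambda_i=\sinh(\zeta e_i)$. It gives $H$ and $\epsilon$ with $\epsilon A\lambda(H)\ge\|\lambda\|_1\ge\lambda\cdot z$. Add to $e$ the vector

$$\Delta_i=z_i-\epsilon A\,\mathbb I\{x_i\in H\}.$$

Then $\lambda\cdot\Delta\le0$ and $|\Delta_i|\le2A$. For $|t|\le\rho$, convexity gives

$$\cosh(u+t)\le\cosh u\cosh\rho+\frac t\rho\sinh u\sinh\rho .$$

Taking $\rho=2\zeta A$ and summing over $i$ shows that $\Psi$ grows by a factor of at most $\cosh\rho\le e^{2\zeta^2A^2}$. After $N$ steps, $\frac12e^{\zeta|e_i|}\le se^{2\zeta^2A^2N}$. Hence

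$$\frac{|e_i|}N\le\frac{8A^2\log(2s)}N+\frac14\le\frac12.\qquad\square$$

### B.4 Realization by LIF neurons

**Lemma B.5.** *Let a neuron receive the sequences $(z_i^1,\dots,z_i^T)$ for $i\in[n]$. Suppose that $\theta>0$ and $v\cdot z_i^T\ne\theta$ for all $i$. Then there are LIF parameters for which the neuron is silent before time $T$, and fires at time $T$ exactly when $v\cdot z_i^T>\theta$.*

*Proof.* Use weights $v$, a leak $\beta>0$, the initial potential $-\theta\beta^{-T}$, and any reset. Up to and including the first spike,

$$U_i^t=\sum_{t'\le t}\beta^{t-t'}v\cdot z_i^{t'}-\theta\beta^{t-T}.$$

As $\beta\to0$, this tends to $-\infty$ for $t<T$ and to $v\cdot z_i^T-\theta$ for $t=T$. There are finitely many samples, so a small $\beta$ works for all of them. □

The lemma realizes caps, OR gates (with $\theta=1/2$) and silent neurons (with $v=0$). We fill all unused positions with silent neurons.

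It also realizes the intersection of any halfspace $\{v\cdot x>\theta\}$ with a proper subcube $\{x[j]=\sigma_j\text{ for }j\in F\}$. For large $G$, this intersection is

$$v\cdot x+G\sum_{j\in F}\sigma_jx[j]>\theta+G|F|,$$

and the right side is positive.

### B.5 Proof of Theorem 3.3

**Interpolation.** Let $y\in[-1,1]^n$. Fix an integer $s$ with $4h\le s\le n/2$, and take the $b$ subcubes of Lemma B.2. We run rounds $j=0,\dots,J-1$, where $J=\lceil2\log_2n\rceil$.

At the start of round $j$, the residual has sup norm at most $2^{-j}$. In each subcube, apply Lemma B.4 to $2^j$ times the residual, and intersect the resulting halfspaces with that subcube. This gives $bN$ halfspaces with coefficients $\pm2^{-j}A/N$, and it halves the bound on the residual.

The final residual is at most $n^{-2}$ in sup norm. Remove it with the $n$ singleton caps, each in its own subnetwork and relayed through one neuron per layer. These add at most $1/n$ to $\mathcal R$.

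Each input lies in at most $JN+1$ of the halfspaces used. For a suitable absolute constant $C_1$,

$$JN+1\le C_1r^2(s/h)\log^2n .$$

**Packing for $L=2$.** We have $bN\ge(n/s)(s/h)\ge m$, so the neurons of one round fit into at most $2bN/m$ subnetworks. Each has readout norm at most $\sqrt m\,2^{-j}A/N$. Summing over rounds gives

$$\mathcal R\le\frac{4bA}{\sqrt m}+\frac1n .$$

Set $q=1$ in this case.

**Packing for $L\ge3$.** Suppose that $s\le n/m$, so that $b\ge m$, and fix $q\in[m]$. Consider the halfspaces with a given round, a given step of Lemma B.4 and a given sign. They lie in different subcubes and share one coefficient. Split them into at most $2b/m$ groups of size at most $m$.

Each group forms the first layer of a subnetwork. Its members are disjoint, so their OR equals their sum. Pass the OR through one neuron in each intermediate layer to $q$ last-layer neurons, each carrying $1/q$ of the coefficient. Summing over signs, steps and rounds gives

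$$\mathcal R\le\sum_{j}2N\cdot\frac{2b}m\cdot\frac{2^{-j}A}{N\sqrt q}+\frac1n\le\frac{8bA}{m\sqrt q}+\frac1n .$$

Each first-layer spike accounts for at most $L-2+q\le Lq$ spikes in total.

In both cases $bA\le180\,rn/\sqrt{sh}$. Hence each input triggers at most $Zsq/h$ spikes, and

$$\mathcal R\le\frac{1440\,rn}{M\sqrt{hsq}}+\frac1n. \tag{6}$$

**Budgets $\kappa\ge4Z$.** Put $u=\min\{\kappa/Z,\ n/(2h)\}$. Let $u'=u$ if $L=2$, and let $u'=\min\{u,\ n/(2hm)\}$ if $L\ge3$. Since $n\ge8mh$, we have $u\ge u'\ge4$. Choose

$$s=\lfloor u'h\rfloor,\qquad q=\lfloor u/u'\rfloor .$$

These values meet all the conditions above, and $uh/4\le sq\le uh$. Each input therefore triggers at most $Zu\le\min\{\kappa,Zn/h\}$ spikes. The norm bound follows from (6), using

$$u^{-1/2}\le\sqrt{Z/\kappa}+\sqrt{2h/n}\qquad\text{and}\qquad \frac1n\le\frac1M\sqrt{\frac nh}.$$

**Budgets $L-1\le\kappa<4Z$ with binary labels.** Divide the inputs into at most $n/h+2$ groups of size at most $h$, each with a constant label, and take their caps.

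For $L=2$, pack $m$ caps into each subnetwork, with the labels as readout weights. For $L\ge3$, let each subnetwork compute the OR of up to $m$ caps with the same label. This takes at most $n/(hm)+2$ subnetworks of norm one.

In both cases $f=y$, each input triggers exactly $L-1$ spikes, and $\mathcal R\le4n/(hM)$. This is within the stated bound because $\sqrt{Z/\kappa}>1/2$. □

## C Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Assumption A implies $n\ge8mh$, $r=O(1)$ and $h\ge cd/\log n$. The upper bound is then Theorem 3.3.

For the lower bound with $L\ge3$, apply Theorem 3.1 to all realizable spike matrices. Lemma 3.2 and $m\le d$ give $V\le Cmd\log n$.

For $L=2$, regard each neuron as a separate subnetwork of width one. This preserves $f$ and $\kappa_{\rm out}$, and replaces $\mathcal R$ by $\sum_k\|u_k\|_1\le\sqrt m\,\mathcal R$. Apply Theorem 3.1 with width one, for which $V\le Cd\log n$.

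In both cases $n\ge16V/\eta$ for large $n$, because $n\ge md\log^2n$. Every network that fits therefore satisfies

$$\mathcal R\sqrt{\kappa_{\rm out}}\ge\frac{c\,n}{Md\log n},\qquad\mathcal R\ge\frac cM\sqrt{\frac n{d\log n}}. \tag{7}$$

Averaging the two resulting bounds on $\mathcal R$ proves the claim. □

*Proof of Corollary 3.5.* An interpolating network has zero loss, so

$$p^*\le\beta_{\rm reg}\mathcal R^*(\infty)\le\beta_{\rm reg}\,\frac CM\sqrt{\frac{n\log n}d}.$$

This proves the final sentence of the corollary. It also shows that $\mathcal J\le\alpha p^*$ implies $\mathcal R\le C\alpha M^{-1}\sqrt{n\log n/d}$. Part 1 now follows from the first inequality in (7).

If $p^*\le\eta/16$, a global optimum fits. The second inequality in (7) then gives

$$p^*\ge\beta_{\rm reg}\,\frac cM\sqrt{\frac n{d\log n}}.$$

The network of Theorem 3.3 with budget $\kappa\ge L-1$ therefore satisfies

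$$\frac{\mathcal J}{p^*}\le C\Big((\log n)^{5/2}\sqrt{\frac n{d\kappa}}+\log n\Big).$$

Choosing $\kappa$ as in part 2, with a large enough constant, makes each term at most $\alpha/2$. □

## D Exact Global Optima

### D.1 The Lasso with Gaussian labels

Let $D\in\{0,1\}^{n\times P}$ have rank $n$, and write $\|y\|_D=\min\{\|w\|_1:Dw=y\}$. For $\gamma>0$, consider

$$\min_w\ \tfrac12\|y-Dw\|_2^2+\gamma\|w\|_1. \tag{8}$$

By the optimality conditions, all minimizers have the same residual $\lambda(y)=y-Dw$. It is the Euclidean projection of $y$ onto the polytope

$$\mathcal C=\{\lambda:\|D^\top\lambda\|_\infty\le\gamma\},$$

and $w_j\ne0$ implies $|D_j^\top\lambda(y)|=\gamma$ (see Tibshirani & Taylor, 2012).

We use two standard facts about $y\sim\mathcal N(0,I_n)$. First, a $\rho$-Lipschitz function of $y$ deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2\rho^2)}$. Second, a Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ satisfies $\mathbb E\langle y,g(y)\rangle=\mathbb E\operatorname{div}g(y)$ (Stein, 1981).

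**Lemma D.1.** *Let $y\sim\mathcal N(0,I_n)$, let $\varepsilon=\gamma\,\mathbb E\|y\|_D/n$, and let $\mathcal V\subset\mathbb R^n$ be a fixed finite set.*

1. *$\mathbb E\|\lambda(y)\|_2^2\le\varepsilon n$.*
2. *With probability at least $1-1/n$, every column used by any minimizer of (8) has more than $\gamma^2/(2\log(2Pn))$ ones.*
3. *With probability at least $1-2\varepsilon$, the prediction $y-\lambda(y)$ is not in the span of fewer than $n/2$ vectors of $\mathcal V$.*

*Proof.* Since $0\in\mathcal C$ and $\lambda(y)\in\mathcal C$,

$$\|\lambda(y)\|_2^2\le\langle y,\lambda(y)\rangle\le\gamma\|y\|_D .$$

This proves part 1.

For part 2, the polytope $\mathcal C$ is symmetric, so $\lambda$ is odd. As a projection onto a convex set, it is also 1-Lipschitz. If $D_j$ has $|D_j|\ge1$ ones, then $D_j^\top\lambda(y)$ has mean zero and is $\sqrt{|D_j|}$-Lipschitz. Hence

$$\Pr\big(|D_j^\top\lambda(y)|\ge\gamma\big)\le2e^{-\gamma^2/(2|D_j|)}.$$

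This is at most $1/(Pn)$ when $|D_j|\le\gamma^2/(2\log(2Pn))$. The zero column is never used. A union bound over the columns proves part 2.

For part 3, let $\mathcal F(y)$ be the face of $\mathcal C$ whose relative interior contains $\lambda(y)$. The set of $y$ with a given face $\mathcal F$ is convex. On this set, $\lambda$ is the orthogonal projection onto the affine hull of $\mathcal F$. Thus $\operatorname{div}\lambda(y)=\dim\mathcal F(y)$ almost everywhere, and Stein's identity gives

$$\mathbb E\dim\mathcal F(y)=\mathbb E\langle y,\lambda(y)\rangle\le\varepsilon n .$$

By Markov's inequality, $\dim\mathcal F(y)\le n/2$ with probability at least $1-2\varepsilon$.

On the set belonging to $\mathcal F$, the map $y\mapsto y-\lambda(y)$ agrees with an affine surjection onto a subspace of dimension $n-\dim\mathcal F$. Under this surjection, the preimage of any subspace of smaller dimension has measure zero. There are finitely many faces and finitely many spans of subsets of $\mathcal V$. Almost surely, therefore, $y-\lambda(y)$ is not in the span of fewer than $n-\dim\mathcal F(y)$ vectors of $\mathcal V$. □

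### D.2 Proof of Theorem 3.6

The singleton caps show that the spike dictionary has rank $n$. Problem (1) is equivalent to (8) with $\gamma=n\beta_{\rm reg}/(2\sqrt m)$.

Apply Theorem 3.3 with $\kappa=\infty$ to $y/\|y\|_\infty$ and rescale the readout. This gives an interpolating network with

$$\mathcal R\le\frac{C\|y\|_\infty}M\sqrt{\frac{n\log n}d},\qquad\kappa\le\frac{Cn\log^3n}d. \tag{9}$$

For this network $\|y\|_D\le\sqrt m\,\mathcal R$. Since $\mathbb E\|y\|_\infty\le\sqrt{2\log(2n)}$, the parameter of Lemma D.1 satisfies $\varepsilon\le C\delta$. Part 1 of that lemma gives the bound on the training error.

**Part 1.** Take $\mathcal V$ to be the set of all vectors $Sz$, where $S$ is a realizable spike matrix and $z\in\{\pm1\}^m$. Assume the events in parts 2 and 3 of Lemma D.1.

Let $\Theta$ be any global minimizer. For each dictionary column $j$, let $w_j$ be the sum of the readout weights of the last-layer neurons that produce it. Then $f=Dw$ and

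$$\|w\|_1\le\sum_k\|u_k\|_1\le\sqrt m\sum_k\|u_k\|_2 .$$

By (1), both inequalities are equalities and $w$ minimizes (8).

The second equality forces all $m$ entries of each $u_k$ to have the same magnitude. Thus each $S_ku_k$ is a multiple of a vector in $\mathcal V$. By part 3 of Lemma D.1, at least $n/2$ subnetworks have $u_k\ne0$.

The first equality rules out cancellation between neurons with the same column. Hence every last-layer neuron of these subnetworks produces a column with $w_j\ne0$. By part 2 of Lemma D.1 and (2), the number of ones in this column exceeds

$$\frac{\gamma^2}{2\log(2Pn)}=\frac{\delta^2\,nd\,M^2/m}{8\log^2n\,\log(2Pn)}\ge\frac{c\,\delta^2n}{\log^3n}.$$

There are at least $mn/2$ such neurons, which proves part 1.

**Part 2.** With probability at least $1-C/n$,

$$\|y\|_2^2\ge0.9n,\qquad\|y\|_\infty\le2\sqrt{\log n},\qquad\|D^\top y\|_\infty\le\sqrt{2n\log(2Pn)} .$$

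On this event, the network in (9) has $\mathcal J\le C\delta$.

It remains to bound $p^*$ from below. A network with $\|f-y\|_2^2>n/4$ has $\mathcal J>1/4$. Any other network satisfies

$$0.4\,n\le\|y\|_2\big(\|y\|_2-\tfrac12\sqrt n\big)\le\langle y,f\rangle\le\sqrt m\,\mathcal R\,\|D^\top y\|_\infty .$$

By (2), such a network has $\mathcal R\ge cM^{-1}\sqrt{n/(d\log n)}$, and so $\mathcal J\ge c\delta(\log n)^{-3/2}$. Therefore $p^*\ge c\delta(\log n)^{-3/2}$, and the network in (9) has $\mathcal J\le C(\log n)^{3/2}p^*$. □
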